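# A GAP IN THE ORDERS OF CONVERGENCE OF A NEWTON METHOD FOR REVERSE CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian's Newton method for minimizing $f(x)$ subject to $g(x)\le 0$, with $g$ concave, need not converge quadratically. We determine which orders between 1 and 2 it can have when $f$ and $g$ have locally Lipschitz Hessians and $\nabla^2f$ is positive definite. If the Mangasarian-Fromovitz condition holds at the limit, a convergent sequence of iterates is either Q-quadratic or at best linear. With no constraint qualification, order $3/2$ forces order 2, and every order in $(1,3/2)$ occurs. For $g$ of class $C^s$, $s\ge3$, the sharp threshold is $s/(s-1)$. Finally we construct one quadratic problem with rational data for which it is undecidable which starting points near the solution give quadratic convergence.

## 1. INTRODUCTION

Mangasarian [7], following work of Rosen [13] and Meyer [9], studied the reverse convex program

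1.1 $$\underset{x\in X}{\text{minimize}}\ f(x),\qquad X=\{x\in R^n\mid g(x)\le0\},$$

in which $f$ is strongly convex and $g:R^n\to R^m$ is concave. His method passes from $x\in X$ to the solution $T(x)$ of the quadratic program

1.2 $$\underset{y}{\text{minimize}}\ \ \nabla f(x)(y-x)+\tfrac12(y-x)\nabla^2f(x)(y-x)\quad\text{subject to}\quad g(x)+\nabla g(x)(y-x)\le0 .$$

Theorem 2.8 of [7] asserts that the iterates converge quadratically. As stated, this is false. Take $0<\lambda<1$, $x=(z,w)\in R^2$ and

1.3 $$f=\tfrac12(z+1)^2+\tfrac12w^2,\qquad g=-z-\tfrac\lambda2w^2 .$$

All hypotheses of [7] hold, because the Lipschitz constant of $\nabla^2f$ may be taken as small as we please. But $w_{i+1}=\lambda w_i(1+\frac\lambda2w_i^2)/(1+\lambda^2w_i^2)$, so $w_{i+1}/w_i\to\lambda$ whenever $w_0\ne0$. The proof in [7] fails just before its inequality 3.22, where $x_{i+1}$ is treated as feasible for the subproblem formed at $x_{i-1}$.

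We claim no novelty for the fact that ignoring the curvature of the constraints can destroy fast convergence. Robinson [12] obtained quadratic rates for methods that use the Lagrangian. Boggs, Tolle and Wang [1] and Bonnans [3] gave criteria for superlinear convergence with approximate Hessians at suitably regular solutions. The survey [8] gives the linear rate of methods like 1.2 under linear independence and strict complementarity. In that case $T$ is smooth for smooth data and can be studied through its derivative. Without such regularity, Bolte and Pauwels [2] obtain convergence and upper bounds on the error for majorization methods with semialgebraic data.

This paper gives lower bounds that need no such regularity. They show how much of Mangasarian's conclusion survives when $f$ and $g$ have locally Lipschitz Hessians and the iterates converge. Under his constraint qualification, a single step near the limit that fails a quadratic estimate makes all later steps at best linear. Multipliers need not be unique, strict complementarity is not assumed, and the limit need not be an isolated Kuhn-Tucker point or a minimizer. Without the qualification, intermediate orders do occur, and we find exactly which ones. We then show that no algorithmic test on the data and the starting point separates the quadratic case from the linear one, even at a solution with independent constraint gradients and a strongly convex Lagrangian.

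The results are stated in Section 2. Section 3 proves those on orders of convergence. Section 4 and the Appendix prove undecidability.

## 2. ALGORITHM, ASSUMPTIONS AND ATTAINABLE ORDERS

2.1 **Algorithm.** Choose $x_0\in X$ and put $x_{i+1}=T(x_i)$ for $i\ge0$.

We use the following two assumptions.

2.2 $f$ has a locally Lipschitz Hessian on $R^n$, which is positive definite at each point of $X$.

2.3 $g$ is concave on $R^n$ and has locally Lipschitz derivatives of order $s-1$, where $s\ge3$ is an integer.

By concavity, the feasible set of 1.2 lies in $X$. It also contains $x$, so the algorithm is well defined. The constraint qualification of [7], now called the Mangasarian-Fromovitz condition, reads as follows at a point $\bar x\in X$.

2.4 There is a $\xi\in R^n$ with $\nabla g_j(\bar x)\xi<0$ for every $j$ such that $g_j(\bar x)=0$.

2.5 **Definition.** Let $x_i\to\bar x$ and $r>1$. As in [7], the convergence has *order* $r$ if $\|x_i-\bar x\|\le\mu\gamma^{r^i}$ for some $\mu>0$, $0<\gamma<1$ and all large $i$. It has *exact order* $r$ if $-\log\|x_i-\bar x\|$ lies between two positive multiples of $r^i$ for large $i$. It is *Q-quadratic* if $\|x_{i+1}-\bar x\|=O(\|x_i-\bar x\|^2)$, which implies order 2.

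2.6 **Gap Theorem.** *Assume 2.2 and 2.3, and let $\bar x$ be a Kuhn-Tucker point of 1.1 at which 2.4 holds. There are $\varepsilon,\delta>0$ and a positive integer $K$ with the following property. If all iterates of Algorithm 2.1 lie within $\varepsilon$ of $\bar x$, then either*

2.7 $$\|x_{i+1}-\bar x\|\le K\|x_i-\bar x\|^2$$

*for every $i$, or 2.7 fails for some first index $j$ and*

2.8 $$\|x_{i+1}-\bar x\|\ge\delta\|x_i-\bar x\|>0\qquad\text{for every }i>j .$$

A limit of the iterates at which 2.4 holds is a Kuhn-Tucker point (Lemma 3.3). So the theorem applies to a tail of every sequence with such a limit.

2.9 **Threshold Theorem.** *a) Assume 2.2 and 2.3, but no constraint qualification. If the iterates converge with order $s/(s-1)$, then they converge Q-quadratically, and the limit is a Kuhn-Tucker point.*

*b) Let $s\ge3$ be an integer and $1<r<s/(s-1)$. There is a problem with $n=m=2$, $f=\frac12\|x\|^2$ and $g$ concave of class $C^s$, on which Algorithm 2.1, suitably started, converges to the solution with exact order $r$.*

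Thus for concave $g$ of class $C^\infty$, any order greater than 1 implies order 2. Examples 3.8 and 3.9 show that Theorems 2.6 and 2.9a both fail if $g$ is not concave, or if its Hessians are merely continuous.

2.10 **Undecidability Theorem.** *Let $\lambda\in(0,1)$ be rational and let $S$ be a recursively enumerable set of nonnegative integers. There are a problem 1.1 with rational coefficients and a rational open cube $C\subset X$ with the following properties.*

*a) $\nabla^2f$ is the identity, each $g_j$ is concave of degree at most 2, and 2.4 holds throughout $X$. The only solution is $0$. At $0$ all constraints are active, their gradients are linearly independent, exactly one multiplier vanishes, and the Hessian of the Lagrangian is positive definite. The iterates converge to $0$ from every $x_0\in C$.*

*b) From $e$ one can compute a rational open cube $B_e\subset C$ such that, for every $x_0\in B_e$, the convergence is Q-quadratic if $e\notin S$, while $\|x_{i+1}\|/\|x_i\|\to\lambda$ if $e\in S$.*

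*c) Let $Z$ be the set of $x_0\in C$ from which the convergence is not Q-quadratic. The rational points of $Z$ form a recursively enumerable set. If $S$ is not recursive, then this set is not recursive, and the volume of $Z$ is not a computable number.*

This problem meets all the hypotheses of [7]. When $S$ is the halting set, deciding whether the conclusion of [7] holds at a rational $x_0\in C$ is exactly as hard as the halting problem. By part b, the difficulty is not removed by perturbing $x_0$ slightly. For this robustness the one vanishing multiplier is needed.

2.11 **Proposition.** *Let $f$ and $g$ be quadratic and satisfy 2.2 and 2.3. Let $\bar x$ be a Kuhn-Tucker point at which the active constraints have linearly independent gradients and positive multipliers. Then there is a ball about $\bar x$ for which one of the following holds. Either every feasible starting point in the ball gives Q-quadratic convergence to $\bar x$, or the starting points whose iterates stay in the ball and converge Q-quadratically to $\bar x$ form a null set.*

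Graça and Zhong [5] constructed an analytic dynamical system with a noncomputable basin of attraction. In Theorem 2.10 the limit is known and only the rate is in question. Our simulation of a machine rests on the idea by which Moosbrugger [11] proved that positivity is undecidable for polynomial maps. We explain this in the Appendix.

## 3. PROOF OF GAP AND THRESHOLD THEOREMS

Algorithm 2.1 is invariant under affine changes of variables, and these affect only the constants in the lemmas below. In proving the lemmas we may therefore assume that $\bar x=0$ and that $\nabla^2f(0)$ is the identity. Write

$$I=\{j\mid g_j(0)=0\},\quad c=\nabla f(0),\quad a_j=\nabla g_j(0),\quad A_j=-\nabla^2g_j(0).$$

Each $A_j$ is positive semidefinite. The set of multipliers at $0$ is

$$\Lambda=\Big\{u\ge0\ \Big|\ u_j=0\text{ for }j\notin I,\ \ c+\sum u_ja_j=0\Big\}.$$

Let $l_j(x,y)=g_j(x)+\nabla g_j(x)(y-x)$. For $j\in I$, small $x$ and all $y$, Taylor's formula gives

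3.1 $$l_j(x,y)=a_jy+\tfrac12xA_jx-xA_jy+O\big(\|x\|^2(\|x\|+\|y\|)\big).$$

We have $y=T(x)$ if and only if there is a multiplier $u$ with

3.2 $$\nabla f(x)+\nabla^2f(x)(y-x)+\sum u_j\nabla g_j(x)=0,\qquad u_j\ge0,\quad l_j(x,y)\le0,\quad u_jl_j(x,y)=0 .$$

The first lemma collects two standard stability facts.

3.3 **Lemma** (Stability of the subproblem). *Assume 2.2, 2.3, and 2.4 at $0$.*

*a) If $x^k\in X$, $x^k\to0$ and $T(x^k)\to0$, then the corresponding multipliers vanish outside $I$ for large $k$, are bounded, and have all their cluster points in $\Lambda$. In particular $\Lambda\ne\emptyset$.*

*b) If $\Lambda\neq\emptyset$, then $T(x)=O(\|x\|)$ as $x\to0$ in $X$.*

*Proof.* a) For $j\notin I$ we have $l_j(x^k,T(x^k))\to g_j(0)<0$. Multiplying the equation in 3.2 by $\xi$ bounds the remaining multipliers. Now pass to the limit in that equation.

b) Put $y=T(x)$. By 3.1, the point $M\|x\|^2\xi$ is feasible for 1.2 if $M$ is a large constant and $x$ is small. Up to an additive constant, the objective of 1.2 is $(c+O(\|x\|^2))y+\frac12y\nabla^2f(x)y$. Comparing its values at the two points gives
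$$cy+\tfrac14\|y\|^2\le O\big(\|x\|^2(1+\|y\|)\big).$$
For a fixed $u\in\Lambda$, the inequality $\sum u_jl_j(x,y)\le0$ gives $-cy\le O(\|x\|^2+\|x\|\|y\|)$. Adding, we get $\|y\|^2=O(\|x\|^2+\|x\|\|y\|)$. Q.E.D.

The next lemma is the source of the gap.

3.4 **Lemma** (A slow step is followed by a linear step). *Assume 2.2, 2.3, 2.4 at $0$, and $\Lambda\ne\emptyset$. There are $\varepsilon,\delta>0$ and a positive integer $K$ such that, for $x\in X$ with $\|x\|\le\varepsilon$,*
$$\|T(x)\|>K\|x\|^2\quad\text{implies}\quad\|T(T(x))\|\ge\delta\|T(x)\| .$$

*Proof.* Otherwise there are $x^k\to0$ in $X$ such that $y^k=T(x^k)$ and $z^k=T(y^k)$ satisfy
$$y^k\ne0,\qquad\|x^k\|^2=o(\|y^k\|),\qquad\|z^k\|=o(\|y^k\|).$$
Let $u^k$ and $\hat u^k$ be multipliers for the two steps. By Lemma 3.3, $y^k=O(\|x^k\|)$, and along a subsequence $u^k\to u^*\in\Lambda$ and $\hat u^k\to\hat u\in\Lambda$. We may also assume that $y^k/\|y^k\|\to v$ and that all $u^k$ have the same support $P\subset I$. From 3.2,

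3.5 $$c+y^k+\sum u_j^k(a_j-A_jx^k)=O(\|x^k\|^2),$$

3.6 $$c+\sum\hat u_j^k(a_j-A_jy^k)=o(\|y^k\|).$$

a) *The direction $v$ is critical.* By 3.1, $l_j(x^k,y^k)=a_jy^k+o(\|y^k\|)$ for $j\in I$. Hence $a_jv\le0$ for $j\in I$, with equality for $j\in P$. Since the support of $u^*$ lies in $P$, we also have $cv=0$.

b) *The constraints that can carry a multiplier have no curvature along $v$.* Let $J$ be the set of $j$ such that $u_j>0$ for some $u\in\Lambda$. We show that $A_jv=0$ for $j\in J$.

Multiply 3.6 by $v$, use part a, and divide by $\|y^k\|$. In the limit $\sum\hat u_j\,vA_jv\le0$, so this sum is zero. For any $u\in\Lambda$, formula 3.1 gives
$$\sum u_jl_j(y^k,z^k)=-cz^k+\tfrac12\|y^k\|^2\sum u_j\,vA_jv+o(\|y^k\|^2).$$
For $u=\hat u$ the left side vanishes for large $k$, because $\hat u_j>0$ then implies $\hat u^k_j>0$. Therefore $cz^k=o(\|y^k\|^2)$. For arbitrary $u\in\Lambda$ the left side is nonpositive, so $\sum u_j\,vA_jv\le0$. As the $A_j$ are positive semidefinite, $A_jv=0$ for all $j\in J$.

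c) *The first step cannot have produced such a direction.* By 3.5, $c+\sum u^k_ja_j=O(\|x^k\|)$. Hoffman's theorem [6] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. So $u^k$ is within $O(\|x^k\|)$ of $\Lambda$, and $u^k_j=O(\|x^k\|)$ for $j\notin J$. Multiplying 3.5 by $v$ and using parts a and b, we obtain
$$vy^k=\sum_{j\notin J}u^k_j\,vA_jx^k+O(\|x^k\|^2)=O(\|x^k\|^2)=o(\|y^k\|).$$
This contradicts $vy^k/\|y^k\|\to1$. Q.E.D.

**Proof of Theorem 2.6.** Translate $\bar x$ to $0$, take the constants of Lemma 3.4 for the original norm, and decrease $\varepsilon$ until $K\varepsilon<\delta$. If 2.7 fails at $i$, then $x_{i+1}\ne0$ and
$$\|x_{i+2}\|\ge\delta\|x_{i+1}\|>K\|x_{i+1}\|^2 .$$
So 2.7 fails at $i+1$ too, and 2.8 follows by induction. Q.E.D.

When 2.4 fails, a nonnegative combination of the functions $-g_j$ has a minimum at the limit. The following lemma restricts how fast that combination can decrease.

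3.7 **Lemma** (Decay of a nonnegative convex function). *Let $h\ge0$ be convex on $R^n$, with locally Lipschitz derivatives of order $s-1$. There is a $\kappa>0$ such that, if $x$ and $y$ lie in the unit ball, $h(x)>0$ and $h(x)+\nabla h(x)(y-x)\ge0$, then*
$$h(y)\ge\kappa\min\Big\{h(x),\ \big(h(x)/\|y-x\|\big)^{s/(s-1)}\Big\}.$$
*The second entry is read as $+\infty$ when $y=x$.*

*Proof.* We may suppose that $h(y)<h(x)/2$. Put $d=y-x$ and
$$p(t)=h(x+td)-h(x)-t\nabla h(x)d .$$
By convexity and the hypothesis, $0\le p(t)\le p(1)\le h(y)$ on $[0,1]$. Convexity also gives $h(x)+\nabla h(x)d\le h(y)$, and so $-\nabla h(x)d\ge h(x)/2$. Since $h\ge0$, for $0<\tau\le1/s$ we have
$$p(1+\tau)\ge\tau h(x)/2-h(y).$$

Let $L>0$ be a Lipschitz constant for the derivative of order $s-1$ of $h$ on the ball of radius 3. The $s$-th difference of $p$ on the nodes $1+\tau,\,1,\,\dots,\,1-(s-1)\tau$ is at most $L(\tau\|d\|)^s$ in modulus. All nodes but the first lie in $[0,1]$, so
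$$p(1+\tau)\le(2^s-1)h(y)+L(\tau\|d\|)^s .$$
Thus $2^sh(y)\ge\tau h(x)/2-L(\tau\|d\|)^s$. The choice
$$\tau=\min\Big\{1/s,\ \big(h(x)/(4L\|d\|^s)\big)^{1/(s-1)}\Big\}$$
gives $2^sh(y)\ge\tau h(x)/4$. Q.E.D.

**Proof of Theorem 2.9a.** Let the limit be $0$ and put $r=s/(s-1)$. Among the vectors $u\ge0$ supported in $I$ with $\sum u_ja_j=0$, choose one whose support $E$ contains the supports of all the others. This is possible because such vectors can be added. The set $E$ may be empty. Put
$$h(x)=-\sum_{j\in E}u_jg_j(x)=\sum_{j\in E}u_j\big(a_jx-g_j(x)\big).$$
Each function $a_jx-g_j(x)$ is convex and nonnegative. The constraints of 1.2 give $h(x_i)+\nabla h(x_i)(x_{i+1}-x_i)\ge0$.

We claim that $h(x_i)=0$ for all large $i$. If not, Lemma 3.7 shows that $h(x_i)>0$ for all large $i$. Since the convergence has order $r$, there is a $\beta>0$ such that $h(x_i)$ and $\|x_{i+1}-x_i\|$ are eventually at most $\exp(-\beta r^i)$. Then $b_i=-r^{-i}\log h(x_i)\ge\beta$, while Lemma 3.7 gives
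$$b_{i+1}\le\max\{b_i/r,\ b_i-\beta\}+o(1)\le b_i-\beta/s+o(1).$$
This is impossible, which proves the claim.

For $j\in E$ and large $i$, the nonnegative function $a_jx-g_j(x)$ therefore vanishes at $x_i$, and so does its gradient. Hence $l_j(x_i,y)=a_jy$. Because $\sum_Eu_ja_j=0$ with positive coefficients, the inequalities $a_jy\le0$, $j\in E$, define the subspace
$$V=\{y\mid a_jy=0,\ j\in E\}.$$
For the same reason, every vector of $V^\perp$ is a nonnegative combination of these $a_j$.

So a tail of $\{x_i\}$ is generated by Algorithm 2.1 for the problem restricted to $V$, with the constraints in $E$ deleted. No nontrivial nonnegative combination of the $a_j$, $j\in I\setminus E$, lies in $V^\perp$, since that would enlarge $E$. By Gordan's theorem the restricted problem satisfies 2.4 at $0$.

By Lemma 3.3, $0$ is a Kuhn-Tucker point of the restricted problem. The description of $V^\perp$ shows that it is one of 1.1 as well. Apply Theorem 2.6 to a tail of the sequence in $V$. Alternative 2.8 is incompatible with order $r>1$, so 2.7 holds. Q.E.D.

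**Proof of Theorem 2.9b.** Let $\psi$ be a convex $C^\infty$ function with $\psi(t)=\max\{t,0\}$ for $|t|\ge1$. Take numbers $t_i,\sigma_i\in(0,1)$ with $t_{i+1}\le t_i/4$ and $\sigma_{i+1}\le\sigma_i/4$, and put
$$\tau_i=\frac{t_i\sigma_{i+1}}{2\sigma_i},\qquad h(w)=\sum_{i\ge0}\sigma_i\tau_i\,\psi\Big(\frac{w-t_i}{\tau_i}\Big),\qquad w_i=\frac{\sum_{j\ge i}\sigma_jt_j}{\sum_{j\ge i}\sigma_j}.$$
The function $h$ is convex and nonnegative, and $h(0)=0$. Termwise differentiation shows that it is of class $C^s$ if $\sum\sigma_i\tau_i^{1-s}<\infty$.

From $\sum_{j\ge i}\sigma_j\le\frac43\sigma_i$ we get
$$w_i\ge\tfrac34t_i,\qquad t_i-w_i\ge\tfrac9{16}\,t_i\sigma_{i+1}/\sigma_i>\tau_i .$$
Also $\tau_j\le t_j/8$ for all $j$. So near $w_i$ the terms of $h$ with $j\le i$ vanish, and $h(w)=\sum_{j>i}\sigma_j(w-t_j)$. This affine function has its zero at $w_{i+1}$.

Let $x=(z,w)$, $f=\frac12\|x\|^2$, $g_1=z-h(w)$ and $g_2=-z-h(w)$. At $(0,w_i)$ the constraints of 1.2 are $|z|\le h'(w_i)(w-w_{i+1})$. Hence $T(0,w_i)=(0,w_{i+1})$. Starting from $(0,w_0)$ we obtain $\frac34t_i\le\|x_i\|\le t_i$.

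Finally take $t_i=\gamma^{r^i}$ with $\gamma^{r-1}\le\frac14$, and $\sigma_i=t_i^M$ with $M\ge1$. Then
$$\sigma_i\tau_i^{1-s}=2^{s-1}\,t_i^{\,M(1-(s-1)(r-1))-(s-1)} .$$
Since $(s-1)(r-1)<1$, this is summable for large $M$. Q.E.D.

The choice $t_i=4^{-(i+1)^2}$, $\sigma_i=4^{-(i+1)^3}$ gives $h\in C^\infty$ and superlinear convergence that has no order greater than 1. So the linear lower bound 2.8 needs the qualification 2.4 even for $C^\infty$ data.

In the next two examples $f$ is as in 1.3, and 2.4 holds at the limit $0$.

3.8 **Example** (Concavity is needed). Let $g=-z(1+w)$ and $0<4z\le w\le\frac18$. Solving 3.2 gives $T(z,w)=(z',w')$ with
$$u=\frac{1+w+zw}{(1+w)^2+z^2}\in[\tfrac12,2],\qquad w'=uz,\qquad z'=\frac{z(w-w')}{1+w}\in[\tfrac14zw,\,zw].$$
The inequalities $0<4z\le w\le\frac18$ are preserved, and $\frac1{16}w_iw_{i+1}\le w_{i+2}\le4w_iw_{i+1}$. The exact order is therefore $(1+\sqrt5)/2$. Irregular rates caused by errors in the mixed second derivatives are familiar from Byrd [4].

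3.9 **Example** (Continuous Hessians are not enough). Let $1<r<2$ and $g=-z-|w|^{r+1}/(r+1)$, which is concave and $C^2$. For small $w>0$, solving 3.2 gives $z'=O(w^{r+1})$ and $w'=(1+z')w^r$. The exact order is $r$.

## 4. PROOF OF UNDECIDABILITY THEOREM

The example has a block $y$ of variables that always converges quadratically, and whose direction carries out a computation. A further variable $w$ is held at its bound until the computation halts. After that it decays only linearly.

For vectors with positive components we use Hilbert's projective distance
$$\rho(y,\tilde y)=\log_2\max_{j,k}\frac{y_j\tilde y_k}{y_k\tilde y_j}.$$
It satisfies the triangle inequality, and it is unchanged when either vector is multiplied by a positive number. The following lemma is proved in the Appendix.

4.1 **Lemma** (Computation by a quadratic map). *Let $S$ be recursively enumerable. There exist a map $Q:R^N\to R^N$ whose components are nonzero quadratic forms with nonnegative integer coefficients, an integer linear form $\ell$, and positive rational vectors $\eta^e$ computable from $e$ with $\ell(\eta^e)<0$, such that the following holds. Let $y_0,y_1,\dots$ be positive vectors with*
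$$\rho(y_0,\eta^e)\le1,\qquad\rho(y_{i+1},Q(y_i))\le1\quad(i\ge0).$$
*If $e\notin S$, then $\ell(y_i)<0$ for all $i\ge1$. If $e\in S$, then $\ell(y_i)>0$ for all large $i$.*

Multiplying $Q$ and $\ell$ by positive rationals does not affect the conclusion. With $\sigma=(1-\lambda)/16$, we may therefore assume that
$$|Q_j(y)|\le\sigma\|y\|^2,\qquad\|\ell\|\le1,\qquad\lambda(1+\|\ell\|^2)\le(1+\lambda)/2 .$$
Let $x=(y,z,w)\in R^N\times R\times R$ and $\kappa=1/(N+1)$. Write $y(j)$ for the components of $y$, and define

4.2 $$\begin{aligned}f&=\tfrac12\|x\|^2+z+\kappa\textstyle\sum_jy(j),\\ g_0&=-z-\sigma\|y\|^2-\tfrac\lambda2\big(w+\ell(y)\big)^2,\\ g_j&=g_0-y(j)-Q_j(y)\qquad(1\le j\le N),\\ g_{N+1}&=-w .\end{aligned}$$

4.3 **Lemma** (The iteration in closed form). *For $x\in X$ near $0$, put $\omega=w+\ell(y)$ and $\omega_+=\max\{\omega,0\}$. Then $T(x)=(y',z',w')$ is given by*
$$y'+\nabla Q(y)y'=Q(y),\qquad z'=U-1,\qquad w'=\lambda U\omega_+,$$
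*where*
$$U=\frac{1+\frac\lambda2\omega^2+\sigma\|y\|^2-2\sigma yy'-\lambda\omega\ell(y')}{1+\lambda^2\omega_+^2}=1+O(\|y\|^2+w^2).$$

*Proof.* We verify 3.2. The formula for $U$ says that the linearization of $g_0$ vanishes at $(y',z',w')$. Since $\nabla Q(y)y=2Q(y)$, the equation for $y'$ then says the same of $g_1,\dots,g_N$. Also $w'\ge0$. The stationarity equations are
$$\sum_{j=0}^Nu_j=U,\qquad u_{N+1}=\lambda U(\omega_+-\omega),$$
$$\sum_{j=1}^Nu_j\nabla\big(y(j)+Q_j(y)\big)=y'+\kappa(1,\dots,1)-U(2\sigma y+\lambda\omega\nabla\ell).$$
For small $x$ they determine $u$. As $x\to0$, each of $u_0,\dots,u_N$ tends to $\kappa>0$. Finally $u_{N+1}\ge0$ and $u_{N+1}w'=0$. Q.E.D.

4.4 **Lemma** (The iteration follows $Q$). *For positive $y$ let $\chi(y)=(\max_jy(j))^3/(\min_jy(j))^2$. There is a rational $\chi_0>0$ such that $\chi(y)<\chi_0$ implies that $y'$ is positive, $\rho(y',Q(y))\le1$ and $\chi(y')<\chi_0$.*

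*Proof.* Let $M$ and $\mu$ be the largest and smallest components of $y$, so that $M\le\chi(y)$. Let $\theta$ be the least positive coefficient of $Q$. For small $M$,
$$y'=O(M^2),\qquad y'-Q(y)=O(M^3),\qquad Q_j(y)\ge\theta\mu^2 .$$
So $y'(j)/Q_j(y)=1+O(\chi(y))$, which lies in $[\frac34,\frac54]$ if $\chi_0$ is small. It follows that $\rho(y',Q(y))\le1$ and $\chi(y')=O(M^6/\mu^4)=O(\chi(y)^2)$. Q.E.D.

**Proof of Theorem 2.10.** a) Each $g_j$ is concave because $\sigma\|y\|^2+Q_j(y)\ge0$. Condition 2.4 holds at any point of $X$ with $\xi=(0,M,1)$ and $M$ large. The constraint gradients at $0$ are linearly independent, and the multiplier there is $(\kappa,\dots,\kappa,0)$. The Lagrangian is the quadratic form
$$f+\kappa\sum_{j=0}^Ng_j=\tfrac12\|x\|^2-\sigma\|y\|^2-\tfrac\lambda2\omega^2-\kappa\sum_jQ_j(y)\ \ge\ 2\sigma\|x\|^2 .$$
Hence $f\ge2\sigma\|x\|^2$ on $X$, and $0$ is the only solution.

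Fix $\lambda'\in(\lambda,1)$. Near $0$, Lemma 4.3 gives
$$w'+2\|y'\|\le\lambda'(w+2\|y\|),\qquad z'=O\big((w+2\|y\|)^2\big).$$
Let $C=(0,\varepsilon_1)^{N+2}$, which lies in $X$, with $\varepsilon_1$ a small rational. Then all sequences starting in $C$ stay in a ball where Theorem 2.6 and Lemma 4.3 apply, and they converge to $0$.

b) Consider the points of $C$ with
$$\rho(y,\eta^e)<1,\qquad\chi(y)<\chi_0,\qquad w+\ell(y)<0 .$$
They form an open set described by polynomial inequalities with rational coefficients computable from $e$. The set is nonempty: take for $y$ a small multiple of $\eta^e$, and then take $w$ small. By Tarski's decision procedure [14] we can find a rational open cube $B_e$ inside it.

Let $x_0\in B_e$. By Lemma 4.4, the sequence $\{y_i\}$ satisfies the hypotheses of Lemma 4.1. Moreover $w_1=0$ and $\|y_{i+1}\|=O(\|y_i\|^2)$.

If $e\notin S$, then $\ell(y_i)<0$ for $i\ge1$. So $w_i=0$ for all $i\ge1$, and Lemma 4.3 gives $\|x_{i+1}\|=O(\|x_i\|^2)$.

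If $e\in S$, then for large $i$ we have $\ell(y_i)>0$ and
$$w_{i+1}=\lambda U_i\big(w_i+\ell(y_i)\big)>\tfrac\lambda2w_i\ge0 .$$
Thus $w_i$ is eventually bounded below by a positive geometric sequence. Consequently $y_i=o(w_i)$, $w_{i+1}/w_i\to\lambda$ and $z_{i+1}=O(w_i^2)$. Therefore $\|x_{i+1}\|/\|x_i\|\to\lambda$.

c) Let $Z_k$ be the set of $x_0\in C$ for which 2.7 fails at some $i\le k$. By Theorem 2.6, $Z=\bigcup_kZ_k$. By Lemma 4.3, each $Z_k$ is open and semialgebraic, with a rational description computable from $k$. So the rational points of $Z$ can be enumerated. The center of $B_e$ lies in $Z$ exactly when $e\in S$, so they do not form a recursive set unless $S$ is recursive.

Suppose that the volume of $Z$ is computable. Enumerate the rational cubes contained in some $Z_k$. Their union is $Z$. Given $e$, continue until the finite union $Y$ obtained so far is certified to satisfy
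$$\operatorname{vol}Z-\operatorname{vol}Y<\operatorname{vol}B_e .$$
If $e\in S$, then $B_e\subset Z$, so $B_e$ meets $Y$. If $e\notin S$, then $B_e$ is disjoint from $Z$. This decides $S$. Q.E.D.

**Proof of Proposition 2.11.** Use the normalization of Section 3. Near $0$, the implicit function theorem applied to 3.2 shows that $T$ is the restriction to $X$ of an analytic map, with $\nabla T(0)=D=PA$. Here $P$ is the orthogonal projector onto $\{v\mid a_jv=0,\ j\in I\}$, and $A=\sum u_jA_j$ for the multiplier $u$. If $D=0$, the first alternative holds.

Let $D\ne0$. If $v=Dx$ and $Dv=0$, then $vAv=0$, so $Av=0$ and $\|v\|^2=vAx=0$. Thus $\|Dv\|\ge2\delta\|v\|$ on the range of $D$, for some $\delta>0$. Take a ball on which $\|\nabla T-D\|\le\eta$, with $\eta$ small.

Let $d_i$ be the difference of two sequences of iterates that stay in this ball, with $d_0\ne0$ in the range of $D$. Then $\|d_{i+1}-Dd_i\|\le\eta\|d_i\|$, and $\|d_1\|\ge\delta\|d_0\|$. If $\|d_{i+1}\|\ge\delta\|d_i\|$, then $d_{i+1}$ is within $(\eta/\delta)\|d_{i+1}\|$ of the range of $D$, and so
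$$\|d_{i+2}\|\ge\big(2\delta-3\eta-\|D\|\eta/\delta\big)\|d_{i+1}\|\ge\delta\|d_{i+1}\| .$$
The two sequences therefore cannot both converge Q-quadratically to $0$. The Borel set in the second alternative thus meets each line of a fixed direction at most once, and it is null by Fubini's theorem. Q.E.D.

## APPENDIX

A polynomial map with nonnegative coefficients acts on logarithms as a max-plus map, up to a bounded error, and a max-plus map can run a counter machine. This is the idea of Moosbrugger [11]. We need a homogeneous quadratic map that tolerates an error at every step, so we give a complete construction.

**Proof of Lemma 4.1.**

a) *The machine.* For a vector $c$ of $k$ nonnegative integers, let $\beta(c)\in\{0,1\}^k$ record which components are positive. There is a register machine that halts on input $e$ exactly when $e\in S$ [10]. Give each of its instructions an additional counter, equal to 1 when that instruction is current and to 0 otherwise. The run then has the form

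A.1 $$c(t+1)=c(t)+\Delta\big(\beta(c(t))\big),\qquad c(0)=(e,1,0,\dots,0),$$

for a fixed table $\Delta:\{0,1\}^k\to\{-1,0,1\}^k$. Let the last counter belong to the halting instruction, at which the configuration stops changing. Then $c_k(t)=0$ for all $t$ if $e\notin S$, and $c_k(t)=1$ for all large $t$ if $e\in S$. Always $0\le c_j(t)\le e+t+1$.

b) *A homogeneous polynomial map.* Use positive variables $\alpha_{j,0},\alpha_{j,1}$ for $0\le j\le k$. Put $a=\alpha_{0,1}$, $b=\alpha_{0,0}$, $\Delta_0=0$ and $W_\beta=\prod_{j=1}^k\alpha_{j,\beta_j}^{16}$. Define

A.2 $$F_{j,1}=b^p\alpha_{j,1}^2\sum_\beta W_\beta\,a^{4+4\Delta_j(\beta)}b^{4-4\Delta_j(\beta)},\qquad F_{j,0}=b^p\alpha_{j,0}^2\sum_\beta W_\beta\,a^4b^4 .$$

The sums run over $\{0,1\}^k$, and $p\ge0$ is chosen so that the common degree is a power $2^H$. Write $R_j(\alpha)=\log_2(\alpha_{j,1}/\alpha_{j,0})$. Say that $\alpha$ *encodes* $c$ if $R_0>0$ and
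$$|R_j-(2c_j-1)R_0|\le R_0/2\qquad(1\le j\le k).$$

In that case $R_j\ge R_0/2$ when $c_j>0$, and $R_j\le-R_0/2$ when $c_j=0$. Hence $W_\beta\le2^{-8R_0}W_{\beta(c)}$ for $\beta\ne\beta(c)$. The factors $(a/b)^{4\Delta_j(\beta)}$ differ from one another by a ratio of at most $2^{8R_0}$. So the term with $\beta=\beta(c)$ is a largest term in each sum of A.2, and

A.3 $$\big|R_j(F(\alpha))-2R_j(\alpha)-4\Delta_j(\beta(c))R_0(\alpha)\big|\le k\qquad(0\le j\le k).$$

c) *Tolerance of errors.* Put $\Gamma=2^{H+1}+k$ and $L=\Gamma(4e+13)$. Define $\alpha^e$ by
$$\alpha^e_{j,0}=1\ \ (0\le j\le k),\qquad\alpha^e_{0,1}=2^L,\qquad\alpha^e_{j,1}=2^{(2c_j(0)-1)L}\ \ (1\le j\le k).$$
We claim that if positive vectors $\alpha(t)$ satisfy

A.4 $$\alpha(0)=\alpha^e,\qquad\rho\big(\alpha(t+1),F(\alpha(t))\big)\le2^{H+1},$$

then $\alpha(t)$ encodes $c(t)$ for every $t$.

Write $R_j(t)=R_j(\alpha(t))$ and $E_t=\max_{j\ge1}|R_j(t)-(2c_j(t)-1)R_0(t)|$. Then $E_0=0$ and $R_0(0)=L$. Whenever $\alpha(t)$ encodes $c(t)$, relations A.1, A.3 and A.4 give
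$$|R_0(t+1)-2R_0(t)|\le\Gamma,\qquad E_{t+1}\le2E_t+2\Gamma(e+t+2).$$
If this holds at all times before $t$, summation yields
$$R_0(t)\ge2^t(L-\Gamma)=2^t\cdot4\Gamma(e+3),\qquad E_t\le2^t\cdot2\Gamma(e+3).$$
So $\alpha(t)$ encodes $c(t)$, and the claim follows by induction.

d) *Reduction to degree two.* For $0\le q<H$, let $V_q(\alpha)$ be the vector of all monomials of degree $2^q$ in $\alpha$, so that $V_0(\alpha)=\alpha$. By splitting monomials into two factors of equal degree, we obtain maps $P_q$ with
$$P_q(V_q(\alpha))=V_{q+1}(\alpha)\quad(q<H-1),\qquad P_{H-1}(V_{H-1}(\alpha))=F(\alpha).$$
Their components are nonzero quadratic forms with nonnegative integer coefficients. For $y=(y^0,\dots,y^{H-1})$, with blocks of the corresponding sizes, put
$$Q(y)=\big(P_{H-1}(y^{H-1}),\,P_0(y^0),\dots,P_{H-2}(y^{H-2})\big),$$
$$\eta^e=\big(V_0(\alpha^e),\dots,V_{H-1}(\alpha^e)\big),\qquad\ell(y)=y^0_{k,1}-y^0_{k,0}.$$
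Then $\ell(\eta^e)=2^{-L}-1<0$.

Passing to a block does not increase $\rho$, and applying $P_q$ at most doubles it. Let $\{y_i\}$ be as in the lemma. Following one block around the cycle gives
$$\rho\big(y^0_q,F(\alpha^e)\big)<2^{q+1}\quad(1\le q\le H),\qquad\rho\big(y^0_{i+H},F(y^0_i)\big)<2^H\quad(i\ge0).$$
So for each $1\le q\le H$, the sequence $\alpha^e,\,y^0_q,\,y^0_{q+H},\dots$ satisfies A.4. Hence $y_i^0$ encodes $c(\lceil i/H\rceil)$ for every $i\ge1$. It follows that $\ell(y_i)$ is positive if $c_k(\lceil i/H\rceil)>0$, and negative otherwise. Part a now gives the lemma. Q.E.D.

## REFERENCES

1. P. T. Boggs, J. W. Tolle and P. Wang: On the local convergence of quasi-Newton methods for constrained optimization, SIAM J. Control Optim. 20, 1982, 161-171.

2. J. Bolte and E. Pauwels: Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41, 2016, 442-465.

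3. J. F. Bonnans: Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim. 29, 1994, 161-186.

4. R. H. Byrd: An example of irregular convergence in some constrained optimization methods that use the projected Hessian, Math. Programming 32, 1985, 232-237.

5. D. S. Graça and N. Zhong: An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable, arXiv:1409.1163, 2014.

6. A. J. Hoffman: On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49, 1952, 263-265.

7. O. L. Mangasarian: Quadratic convergence of a Newton method for nonlinear programming, Technical Report 146, Computer Sciences Department, University of Wisconsin, Madison, 1972.

8. F. Messerer, K. Baumgärtner and M. Diehl: Survey of sequential convex programming and generalized Gauss-Newton methods, ESAIM Proc. Surveys 71, 2021, 64-88.

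9. R. R. Meyer: The validity of a family of optimization methods, SIAM J. Control 8, 1970, 41-54.

10. M. L. Minsky: Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, 1967.

11. M. Moosbrugger: Positivity is undecidable for polynomial maps, arXiv:2612.22225, 2026.

12. S. M. Robinson: Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms, Math. Programming 7, 1974, 1-16.

13. J. B. Rosen: Iterative solution of nonlinear optimal control problems, SIAM J. Control 4, 1966, 223-244.

14. A. Tarski: A Decision Method for Elementary Algebra and Geometry, University of California Press, Berkeley, 1951.
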